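# On the number of subproblems needed by level-set methods for least squares constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The level-set method of [Li, Sun and Toh, SIAM J. on Optimization, 28 (2018), pp. 1842–1866] solves a least squares constrained problem through a sequence of regularized least squares subproblems. We determine how many subproblems are needed. Firstly, we allow one extra row in the design matrix. For every norm regularizer, accuracy $\varepsilon$ is then reached with $O(\sqrt{\log\min\{\kappa,1/\varepsilon\}}+\log\log(1/\varepsilon))$ subproblems, where $\kappa$ is the relative condition number of the optimal value. The constant is absolute, and no nondegeneracy is assumed. Secondly, we prove that this count is optimal, even among randomized methods that choose arbitrary data for each subproblem. Methods that only vary the regularization parameter need $\Omega(\log(1/\varepsilon))$ subproblems. Finally, we solve the constrained fused lasso problem with real data exactly, using $O(\sqrt{\log\kappa})$ subproblems plus a number polynomial in the dimensions.

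## 1 Introduction

Let $p:\Re^n\to(-\infty,+\infty]$ be a closed proper convex function. Our main example is the fused lasso regularizer
$$p(x)=\lambda_1\|x\|_1+\lambda_2\|Bx\|_1,\qquad (Bx)_i=x_i-x_{i+1},$$
with $\lambda_1>0$ and $\lambda_2\ge0$. Given $A\in\Re^{m\times n}$, $b\in\Re^m$ and $\delta>0$, we compare the constrained problem
$$\min\{p(x)\mid \|Ax-b\|\le\delta\} \tag{1}$$
with the regularized problem
$$\min\Big\{\tfrac12\|Ax-b\|^2+\mu p(x)\Big\}. \tag{2}$$
Problem (1) is generally regarded as the harder one. Building on van den Berg and Friedlander [11, 12], Li, Sun and Toh [6] reduced it to the equation $\varphi(\mu)=\delta$, where $\varphi(\mu)$ is the residual norm at a solution of (2). They designed a fast solver for (2) and found the root by bisection, which took between 19 and 43 subproblems in their tests. This raises the question of how much harder (1) really is, when the cost is measured in regularized subproblems.

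Two kinds of answers are known. Globally, $O(\log(1/\varepsilon))$ subproblems suffice. This follows from bisection, and Aravkin et al. [1] proved such a bound for inexact Newton and secant iterations on the Pareto curve. Locally, Li, Sun and Yuan [5] proved that the secant method is 3-step Q-quadratically convergent when $p$ is a polyhedral gauge. Their result is asymptotic, and $\varphi$ can have exponentially many pieces [7]. We know of no earlier worst-case bound below $\log(1/\varepsilon)$.

We show that the logarithm is the price of treating the task as root finding. If the data of the subproblems may change, then the worst-case number of subproblems for norm regularizers is
$$\Theta\Big(\sqrt{\log\min\{\kappa,1/\varepsilon\}}+\log\log(1/\varepsilon)\Big), \tag{3}$$
where $\kappa$ is the condition number defined in Section 2.1. For fixed $\kappa$, this is exponentially smaller than what any root finder can guarantee. The method attaining (3) appends a single row to $(A,b)$ and does not need to know $\kappa$. For an arbitrary convex regularizer it uses $O(\sqrt{\log(1/\varepsilon)})$ subproblems, which is again optimal. For the fused lasso, a variant terminates with an exact solution.

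Several ideas come from earlier work.

- The extra row produces a linearized augmented Lagrangian step, as in the stabilized SQP method of Wright [13] and Hager [4]. Here its weight is chosen from a bracket for the multiplier, and the analysis needs no regularity of $p$.
- Our termination proof follows the pattern of Radzik's analysis of the discrete Newton method [9]. An algebraic lemma replaces the lemma of Goemans used there.
- Nested families of hard instances go back to Nemirovsky and Yudin [8]. Related lower bounds, for different oracles, are the optimality of bisection [10] and the $\log\log(1/\varepsilon)$ bound for second-order methods [2].

Section 2 collects two preliminary lemmas. The method is analyzed in Section 3, finite termination is proved in Section 4, and the lower bounds are given in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. A gauge is a nonnegative, positively homogeneous convex function that vanishes at $0$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and $\varepsilon$ is smaller than an absolute constant.

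## 2 Some preliminary results

### 2.1 The multiplier and the condition number

Put
$$r(x):=(b-Ax)/\delta,\qquad c(x):=\tfrac12(\|r(x)\|^2-1),\qquad \beta:=\|b\|/\delta .$$
With $\gamma=\delta^2/\mu$, problem (2) is the minimization of $p+\gamma c$. We write $x_\gamma$ for any of its solutions.

We assume that all subproblems have solutions. We also assume that (1) has a solution $x^*$ with $c(x^*)=0$ that minimizes $p+\gamma^*c$ for some $\gamma^*>0$. For the fused lasso, both assumptions hold whenever $\mathrm{dist}(b,\mathrm{Ran}(A))<\delta<\|b\|$. Let $p^*=p(x^*)$, $r^*=r(x^*)$ and $\mu^*=\delta^2/\gamma^*$.

A point $x$ is an **$\varepsilon$-solution** if
$$\|Ax-b\|\le(1+\varepsilon)\delta\qquad\text{and}\qquad p(x)\le p^*+\varepsilon\gamma^* .$$
The two tolerances are on the same scale, since $\varepsilon\gamma^*$ is the first-order change in $p^*$ when $\delta$ changes by $\varepsilon\delta$.

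Expanding the quadratic $c$ at $x_\gamma$ and using the optimality condition gives
$$p(x)+\gamma c(x)\ge p(x_\gamma)+\gamma c(x_\gamma)+\tfrac\gamma2\|r(x)-r(x_\gamma)\|^2,\qquad\forall x\in\Re^n. \tag{4}$$

**Lemma 1.** *If $c(x_\gamma)=0$, then $x_\gamma$ solves (1). Otherwise $\gamma^*-\gamma$ has the sign of $c(x_\gamma)$. If $|\gamma-\gamma^*|\le e\gamma$ with $e\le1/16$, then $\|r(x_\gamma)-r^*\|\le2e$ and $x_\gamma$ is a $2e$-solution.*

*Proof.* Let $d=\|r(x_\gamma)-r^*\|$. Adding (4) for $\gamma$ and for $\gamma^*$ gives
$$(\gamma+\gamma^*)d^2\le2(\gamma^*-\gamma)c(x_\gamma).$$
We also have $p(x_\gamma)\le p^*-\gamma c(x_\gamma)$ and $|c(x_\gamma)|\le d+d^2/2$. The first two claims follow. Under the last hypothesis, the same inequalities give $d\le e/(1-e)$ and $\gamma|c(x_\gamma)|\le2e\gamma^*$. □

Thus one subproblem bisects any interval that contains $\gamma^*$. We assume that an interval $[\underline\gamma,2\underline\gamma]$ containing $\gamma^*$ is given. From an arbitrary guess $\tilde\gamma$, doubling and bisection on $\log\gamma$ find such an interval with $O(\log(2+|\log(\tilde\gamma/\gamma^*)|))$ subproblems.

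Now let $p$ be a gauge with $p^*>0$, and put $\pi(x):=\langle r(x),b\rangle/\delta-1$. Differentiating $t\mapsto p(tx^*)+\gamma^*c(tx^*)$ at $t=1$ gives
$$p^*=\gamma^*\pi^*,\qquad \pi^*:=\pi(x^*). \tag{5}$$
Define
$$\kappa:=\frac{\gamma^*\|b\|}{\delta p^*}=\frac{\beta}{\pi^*}.$$
Since $0<\pi^*\le\beta-1$, both $\beta$ and $\kappa$ exceed $1$. The vector $\gamma^*r^*/\delta$ is a subgradient of the optimal value with respect to $b$. So $\kappa$ is the usual relative condition number of that value.

For the fused lasso with $A$ of full row rank,
$$\kappa\le\sqrt n\Big(1+\frac{2\lambda_2}{\lambda_1}\Big)\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)}\cdot\frac{\|b\|}{\|b\|-\delta}. \tag{6}$$
Indeed, $\gamma^*A^Tr^*/\delta\in\partial p(x^*)$ has norm at most $\sqrt n(\lambda_1+2\lambda_2)$, and $p^*\ge\lambda_1\|x^*\|\ge\lambda_1(\|b\|-\delta)/\sigma_{\max}(A)$.

### 2.2 Rapidly decreasing values of rational functions

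The next lemma is used only in Section 4. Its bound does not depend on the point $a$.

**Lemma 2.** *Let $P_1,Q_1,\dots,P_T,Q_T$ be integer polynomials in $k\ge1$ variables. Suppose that each has degree at most $q\ge1$, and that the absolute values of its coefficients sum to at most $H\ge2$. Let $a\in\Re^k$ be such that the numbers $f_j=P_j(a)/Q_j(a)$ are defined and nonzero, with*
$$|f_1|\le\tfrac12,\qquad |f_{j+1}|\le|f_j|^{5/4}.$$
*Then $T=O(k^2\log(2kq)+k\log\log(2H))$.*

*Proof.* Let $N$ be the least integer above $8k(4kq)^k\log_2H$. Suppose that $T>(k+1)\lceil\log_{5/4}N\rceil$. After passing to a subsequence and renumbering, we have $f_0,\dots,f_{k+1}$ with $|f_0|\le1/2$ and $|f_{i+1}|\le|f_i|^N$.

Consider the $N^{k+2}$ polynomials
$$\prod_{i=0}^{k+1}P_i^{\alpha_i}Q_i^{N-\alpha_i},\qquad\alpha\in\{0,\dots,N-1\}^{k+2}.$$
Together they involve at most $(4kNq)^k$ monomials. The sum of any subfamily has integer coefficients of absolute value at most $N^{k+2}H^{(k+2)N}\le H^{6kN}$. Hence there are at most $H^{8kN(4kNq)^k}<2^{N^{k+2}}$ different sums, and two distinct subfamilies have the same sum. Evaluating at $a$, we obtain
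$$\sum_\alpha\epsilon_\alpha\prod_if_i^{\alpha_i}=0,\qquad \epsilon_\alpha\in\{0,\pm1\}\ \text{not all zero}.$$

Order the indices by $\sum_i\alpha_iN^i$. By induction, $|f_i|\le|f_0|\prod_{l<i}|f_l|^{N-1}$. So each product is at most half of the preceding one in absolute value. The first nonzero term therefore exceeds all the others combined, which is a contradiction. □

## 3 An augmented level-set method

### 3.1 A subproblem with one extra row

Given $\bar r\in\Re^m$, let
$$\ell(x):=\langle\bar r,r(x)\rangle-\tfrac12(1+\|\bar r\|^2)=c(x)-\tfrac12\|r(x)-\bar r\|^2 .$$
For positive $\gamma$, $e$ and $D$, consider
$$\min\Big\{\Phi(x):=p(x)+\gamma c(x)+\frac{\gamma e}{D}\,\ell(x)^2\Big\}. \tag{7}$$
Since $\ell$ is affine, this is problem (2) with $\mu=\delta^2/\gamma$, with the row $\sqrt{2e/D}\,\bar r^TA$ appended to $A$ and one entry appended to $b$. Any solver for (2), such as the one in [6], applies to it.

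**Proposition 1.** *Suppose that $|\gamma-\gamma^*|\le e\gamma$, $0<e\le1/16$ and $\|\bar r-r^*\|^2\le D$. If $\Phi(x^+)\le\inf\Phi+\gamma eD/2$, then*
$$\|r(x^+)-r^*\|^2\le5eD,\qquad|c(x^+)|\le4D,\qquad|p(x^+)-p^*|\le4\gamma^*D .$$
*In particular, $x^+$ is a $4D$-solution.*

*Proof.* Since $|\ell(x^*)|\le D/2$, we have $\Phi(x^+)\le p^*+3\gamma eD/4$. Put $d=\|r(x^+)-r^*\|$ and $t=|\ell(x^+)|/D$. Then $|c(x^+)|\le tD+d^2+D$. By (4) for $\gamma^*$,
$$\Phi(x^+)-p^*\ge\tfrac12\gamma^*d^2-\gamma e(tD+d^2+D)+\gamma eDt^2 .$$
Using $\gamma^*\ge(1-e)\gamma$, we get
$$\tfrac12(1-3e)d^2+eD\big(t-\tfrac12\big)^2\le2eD .$$
Hence $d^2\le5eD$, $t\le\frac12+\sqrt2$ and $|c(x^+)|\le3.25D$. The bound on $p(x^+)$ follows from $\gamma\le16\gamma^*/15$ and
$$-\gamma^*c(x^+)\le p(x^+)-p^*\le-\gamma c(x^+)+3\gamma eD/4.\qquad\square$$

So once $k$ bits of the multiplier are known, each further subproblem gains about $k$ bits of accuracy. For a gauge, identity (5) turns this gain into more bits of the multiplier.

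### 3.2 The algorithm and its complexity

---

**Algorithm** ALSM: **An augmented level-set method for (1).**

Let $I$ be the result of bisecting $[\underline\gamma,2\underline\gamma]$ three times. Set $r^0=0$ and $D_0=1$. Stop whenever a bisection finds $c(x_\gamma)=0$. For $k=0,1,\dots$:

**Step 1.** Bisect $I$ by Lemma 1, and write the result as $I=[\gamma_k,(1+e_k)\gamma_k]$.

**Step 2.** Let $x^{k+1}$ solve (7) with $(\gamma,e,\bar r,D)=(\gamma_k,e_k,r^k,D_k)$. Set $r^{k+1}=r(x^{k+1})$ and $D_{k+1}=5e_kD_k$.

**Step 3.** If $p$ is a gauge, set $\Delta_{k+1}=\beta\sqrt{D_{k+1}}+4D_k$ and intersect $I$ with the interval
$$\big\{\gamma>0\ \big|\ |p(x^{k+1})/\gamma-\pi(x^{k+1})|\le\Delta_{k+1}\big\}. \tag{8}$$

---

If $I$ shrinks to the point $\gamma^*$, the next bisection stops the algorithm. Hence $e_k>0$ in Step 2.

**Theorem 1.** *Each iterate $x^{k+1}$ of Algorithm* ALSM *is a $4D_k$-solution. Moreover:*

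(i) *For every convex $p$, we have $D_k\le2^{-k(k+1)/2}$. An $\varepsilon$-solution is therefore found with $O(\sqrt{\log(1/\varepsilon)})$ subproblems.*

(ii) *If $p$ is a gauge with $p^*>0$, an $\varepsilon$-solution is found with $O(\sqrt{\log\min\{\kappa,1/\varepsilon\}}+\log\log(1/\varepsilon))$ subproblems.*

*Proof.* We show by induction that $\gamma^*\in I$ and $\|r^k-r^*\|^2\le D_k$. Both hold initially. Bisection ensures that $e_k\le2^{-k-4}$, so Proposition 1 applies in Step 2. It gives the bound on $r^{k+1}$ and shows that $x^{k+1}$ is a $4D_k$-solution. For a gauge, it also gives, by (5),
$$|p(x^{k+1})/\gamma^*-\pi^*|\le4D_k,\qquad|\pi(x^{k+1})-\pi^*|\le\beta\sqrt{D_{k+1}}. \tag{9}$$
Hence the interval (8) contains $\gamma^*$, which completes the induction. Since $D_{k+1}\le2^{-k-1}D_k$, part (i) follows.

For (ii), every $\gamma$ in (8) satisfies $|p(x^{k+1})/\gamma-\pi^*|\le2\Delta_{k+1}$, and $\Delta_{k+1}/\pi^*\le5\kappa\sqrt{D_k}$. If $D_k\le(200\kappa)^{-4}$, we conclude that
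$$e_{k+1}\le\frac{4\Delta_{k+1}}{\pi^*-2\Delta_{k+1}}\le40\kappa\sqrt{D_k},\qquad D_{k+2}\le200\kappa D_k^{3/2}\le D_k^{5/4}. \tag{10}$$
By (i), this threshold is reached after $O(\sqrt{\log(2\kappa)})$ iterations. A further $O(\log\log(1/\varepsilon))$ iterations give $4D_k\le\varepsilon$. Taking the better of this bound and (i) proves (ii). □

**Remark 1.** Theorem 1 does not depend on exact solves. Proposition 1 already allows an error in Step 2. In Step 1, let $x$ minimize $p+\gamma c$ to within $\gamma\varepsilon^2/8$. Then $\|r(x)-r(x_\gamma)\|\le\varepsilon/2$ by (4). If $|\,\|r(x)\|-1|>\varepsilon/2$, the sign of $c(x_\gamma)$ is known. Otherwise $x$ is itself an $O(\varepsilon)$-solution.

## 4 Finite termination for fused lasso problems

In this section, $p$ is the fused lasso regularizer, $n\ge2$, and subproblems are solved exactly. We first describe the pieces of $\varphi$. Formula (11) below appears, for polyhedral gauges, in [5, Section 4].

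Let $x$ solve (2) with parameter $\mu>0$. Define
$$V=\{v\in\Re^n\mid v_i=0\text{ if }x_i=0,\ \ (Bv)_i=0\text{ if }(Bx)_i=0\}.$$
Let $\Pi$ be the orthogonal projector onto $AV$, and put $h=\Pi(b-Ax)/\mu$. Let $\mathcal P(x)$ be the polyhedron of all $(\tilde\mu,\tilde x,u,w)\in\Re^{3n}$ such that:

- $\tilde x\in V$ and $A^T(b-A\tilde x)=u+B^Tw$;
- $\|u\|_\infty\le\tilde\mu\lambda_1$ and $\|w\|_\infty\le\tilde\mu\lambda_2$;
- $\mathrm{sign}(x_i)\tilde x_i\ge0$ and $u_i=\tilde\mu\lambda_1\mathrm{sign}(x_i)$ whenever $x_i\ne0$;
- $\mathrm{sign}((Bx)_i)(B\tilde x)_i\ge0$ and $w_i=\tilde\mu\lambda_2\mathrm{sign}((Bx)_i)$ whenever $(Bx)_i\ne0$.

This polyhedron contains no line. Its projection onto the first coordinate is a closed interval $\mathcal J(x)$ containing $\mu$.

At each point of $\mathcal P(x)$, the vector $\tilde x$ solves (2) with parameter $\tilde\mu$, and
$$\langle b-A\tilde x,Av\rangle=\tilde\mu\big(\lambda_1\langle\mathrm{sign}(x),v\rangle+\lambda_2\langle\mathrm{sign}(Bx),Bv\rangle\big),\qquad\forall v\in V.$$
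It follows that $\Pi(b-A\tilde x)=\tilde\mu h$, that $\langle h,Ax\rangle=p(x)$, and that
$$\varphi(\tilde\mu)^2=\|b-\Pi b\|^2+\tilde\mu^2\|h\|^2,\qquad\forall\tilde\mu\in\mathcal J(x). \tag{11}$$

Put $t=(\mu/\mu^*)^2$ and $\psi(t)=\varphi(\mu)^2/\delta^2-1$. Finitely many intervals $\mathcal J(x)$ cover $(0,\infty)$. Hence $\psi$ is continuous and piecewise affine, with $\psi(1)=0$. The piece given by $x$ has slope $\sigma(x)=(\mu^*\|h\|/\delta)^2$.

**Lemma 3.** *If $|t-1|\le1/(4\kappa)$, then every solution $x$ of (2) satisfies $1/(4\kappa^2)\le\sigma(x)\le3$.*

*Proof.* Suppose first that $|\psi(t)|\le1/\kappa$. Since $\mu\|h\|\le\varphi(\mu)$, we have $\sigma(x)\le(1+\psi(t))/t\le3$. By (4), $p(x)\ge p^*-\gamma^*\psi(t)/2\ge p^*/2$. Also $\|Ax\|\le\|b\|$, because $\langle Ax,b-Ax\rangle=\mu p(x)\ge0$. Thus $\|h\|\ge p^*/(2\|b\|)$, which is the stated lower bound.

Starting from $\psi(1)=0$, continuity and the slope bound $3$ show that $|\psi|\le3/(4\kappa)$ on the whole interval. So the supposition always holds. □

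The next algorithm uses a number $\hat\kappa\in[\kappa,3\kappa]$, which ALSM will supply.

---

**Algorithm** EXACT: **A terminating phase for the fused lasso problem (1).**

Given $\mu>0$, repeat the following cycle.

**Step 1.** Solve (2) with parameter $\mu$, and compute $h$ from the solution $x$. Set $\mu'=\big(\mu^2+(\delta^2-\varphi(\mu)^2)/\|h\|^2\big)^{1/2}$.

**Step 2.** Let $x'$ solve (2) with parameter $\mu'$. If $c(x')=0$, return $x'$.

**Step 3.** Let $x^+$ solve (7) with $\gamma=\delta^2/\mu'$, $e=8\hat\kappa^2|c(x')|$, $\bar r=r(x')$ and $D=4e^2$. Set $\mu=\delta^2\pi(x^+)/p(x^+)$.

---

**Theorem 2.** *For arbitrary real data satisfying the assumptions of Section 2.1, Algorithm* ALSM *followed by Algorithm* EXACT *solves the fused lasso problem (1) exactly with*
$$O\big(\sqrt{\log\kappa}+m^2n^2\log(mn)\big)$$
*subproblems. For rational data of total bit length $L\ge mn$, the number of subproblems is also $O(\sqrt{\log\kappa}+\log L)$.*

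*Proof.* Let $C_0$ be a large absolute constant. Run ALSM until $\Delta_k\le\pi(x^k)/2$. By (9), the number $\hat\kappa:=2\beta/\pi(x^k)$ then lies in $[\kappa,3\kappa]$. Continue until $3e_k\le(2\hat\kappa)^{-C_0}$, and start EXACT from $\mu=\delta^2/\gamma_k$. By Theorem 1(i) and (10), this takes $O(\sqrt{\log(2\kappa)})$ subproblems. It ensures that $|t-1|\le(2\kappa)^{-C_0}$.

Consider a cycle that starts with this bound. Let $t'$ and $t^+$ correspond to $\mu'$ and to the new value of $\mu$. If $\mu^*\in\mathcal J(x)$, then $\mu'=\mu^*$ by (11), and Step 2 returns a solution.

Otherwise, let $\hat t$ correspond to the endpoint of $\mathcal J(x)$ nearest to $\mu^*$, and put $f=\psi(\hat t)$. The point $\hat t$ lies between $t$ and $1$ and differs from $1$. By Lemma 3,
$$0<|f|\le3|t-1|,\qquad|t'-1|\le|t'-\hat t|+|\hat t-1|\le8\kappa^2|f| .$$
Suppose that Step 3 is reached. Lemma 3 also applies at $t'$, so
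$$|\gamma^*/\gamma-1|\le|t'-1|\le4\kappa^2|\psi(t')|\le e\le(2\kappa)^{O(1)}|f| .$$
In particular $e\le1/16$, and Lemma 1 gives $\|\bar r-r^*\|^2\le D$. By Proposition 1, both $p(x^+)/\gamma^*$ and $\pi(x^+)$ are within $O(\beta e^{3/2})$ of $\pi^*$. Hence $|t^+-1|\le(2\kappa)^{O(1)}|f|^{3/2}$. For large $C_0$, this gives $3|t^+-1|\le|f|^{5/4}$.

The starting bound is therefore preserved. The values $f_1,f_2,\dots$ from the cycles that do not stop satisfy
$$|f_1|\le\tfrac12,\qquad 0<|f_{j+1}|\le|f_j|^{5/4}.$$

Each endpoint used above is attained at a vertex $(\tilde\mu,\tilde x,u,w)$ of $\mathcal P(x)$. The coefficients defining $\mathcal P(x)$ are integer polynomials of degree at most two in the data, each with at most $m$ terms and coefficients $\pm1$. By Cramer's rule,
$$f_j=(\|A\tilde x-b\|^2-\delta^2)/\delta^2$$
is a quotient of integer polynomials in the $mn+m+3$ entries of $(A,b,\delta,\lambda_1,\lambda_2)$. In the notation of Lemma 2, they have $q=O(n)$ and $\log H=O(n\log(mn))$. That lemma bounds the number of cycles by $O(m^2n^2\log(mn))$.

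For rational data, the same representation gives $|f_j|\ge2^{-O(nL)}$. So there are $O(\log L)$ cycles. □

**Remark 2.** Between subproblems, the algorithms use polynomially many arithmetic operations and square roots. If $A$ has full row rank and $\delta\le\|b\|/2$, then (6) makes the first bound of Theorem 2 independent of $b$ and $\delta$.

## 5 Lower bounds

We now treat the regularizer as a black box, as level-set methods do. A *method* receives $A$, $b$, $\delta$ and an interval $[\underline\gamma,2\underline\gamma]$ containing $\gamma^*$. It may be randomized, and its own computation is free.

A *query* is a pair $(\tilde A,\tilde b)$ with any number of rows. The *answer* is the least-norm solution $x$ of
$$\min\big\{\tfrac12\|\tilde Ax-\tilde b\|^2+p(x)\big\},$$
together with $p(x)$. If $x\ne0$, the answer also includes the germ of $p$ at $x$, so that local derivative information is free. A *root-finding method* queries only problem (2), with the original data and any $\mu>0$.

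**Theorem 3.** *Let $3\le\bar\kappa\le\infty$. Suppose that a method makes at most $T$ queries and returns an $\varepsilon$-solution with probability at least $1/2$, whenever $p$ is a polyhedral norm, $m=n\le3$ and $\kappa\le\bar\kappa$. Then*
$$T=\Omega\Big(\sqrt{\log\min\{\bar\kappa,1/\varepsilon\}}+\log\log(1/\varepsilon)\Big).$$
*For a root-finding method, $T=\Omega(\log(1/\varepsilon))$.*

The first bound matches Theorem 1 and proves (3). The second matches bisection, by Lemma 1. The proof occupies the rest of this section.

### 5.1 Trees of norms

Consider a rooted tree of depth $K\ge1$. Every internal node has $J^2$ children, indexed by $(i,j)\in\{1,\dots,J\}^2$, where $J\ge12$.

A node at depth $k$ carries a number $d=d_k>0$, a linear function $s$, a polyhedral seminorm $\rho$, and a function $g$ such that $g-\rho$ is linear. Associate with it the closed cone
$$U=\{x\mid\rho(x)\le5d^2s(x)\}.$$
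Primes denote the corresponding objects of a child. We require the following.

**(H1)** At the root, $g(x)>\|x\|_\infty/10$ and $g(-x)<0$ for all nonzero $x\in U$.

**(H2)** For every child of a node, $\rho<d^2s/3$ on $U'\setminus\{0\}$. Moreover, there is $\Gamma\in[d^2,2d^2]$ such that
$$|g'-g-\Gamma s+\rho|\le\tfrac12(\rho+d^2|s|)\quad\text{everywhere}. \tag{12}$$

To a node $\nu$ we attach the polyhedral norm
$$p_\nu(x)=\max\big\{\|x\|_\infty/10,\ g_\omega(x),\ g_\omega(-x)\ \big|\ \omega\text{ is }\nu\text{ or an ancestor of }\nu\big\}.$$
A query *hits* $\nu$ if its solution for $p_\nu$ is a nonzero point of $U_\nu\cup(-U_\nu)$. The hit is *positive* if this point lies in $U_\nu$. The instances are the norms of the leaves, all with the same $(A,b,\delta)$ and the same initial interval. Two more conditions are needed.

**(H3)** Every admissible query hits at most half of the children of any node.

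**(H4)** No point is an $\varepsilon$-solution for more than $J$ children of any node at depth $K-1$.

**Lemma 4.** *Under (H1) and (H2), $p_\nu=g_\nu$ near every nonzero point of $U_\nu$. If (H3) and (H4) also hold, then a method that succeeds with probability at least $1/2$ on every leaf needs at least $K/8$ queries.*

*Proof.* By (H2), we have $U'\subseteq U$, $g'>g$ on $U'\setminus\{0\}$, and $g'\le g$ outside $U$.

Let $0\ne x\in U_\nu$. The values $g_\omega(x)$ increase strictly along the path from the root to $\nu$. By (H1), $-x$ lies outside the cone of the root, so all the values $g_\omega(-x)$ are negative. This proves the first claim.

Let $p$ be the norm of a leaf below $\nu$. Then $p\ge p_\nu$, with equality outside the closed set $U_\nu\cup(-U_\nu)$. Suppose that a query does not hit $\nu$. Its solution set for $p$ is then a subset of its solution set for $p_\nu$, and contains the least-norm element of the latter. So the answers for $p$ and $p_\nu$ coincide.

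Choose a leaf uniformly at random. At each query, reveal further nodes on its path, one at a time, until a revealed node is not hit or the leaf is reached. The revealed nodes determine the answer. By (H3), each query reveals at most two nodes in expectation.

After $T$ queries, the leaf has therefore been revealed with probability at most $2T/K$. If it has not, then the last step of the path is still uniform, and (H4) bounds the probability of success by $1/J$. Thus $2T/K+1/J\ge1/2$. □

The next lemma is the key to (H3). It shows that one query cannot match two multipliers at each of several independent locations.

**Lemma 5.** *There is an absolute constant $C\ge1$ with the following property. Let $l\in\{2,3\}$, $M\ge2$, $0<\eta\le M^{-C}$ and $y_0\in\Re^l$. Let the matrices $[u_1,\dots,u_l]$ and $[v_1,\dots,v_l]$ and their inverses have norm at most $M$, and let $\langle u_i,v_i\rangle\ge0$. For each $i$, let $\gamma_{i1},\gamma_{i2}\in[1/2,2]$ differ by at least $1/M$. Then there are no $q\in\Re^l$, $Q\succeq0$, vectors $\tilde u_{ij}$ and scalars $t_{ij}>0$ with*
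$$\|\tilde u_{ij}-u_i\|\le\eta,\qquad\|q-t_{ij}Q\tilde u_{ij}-y_0-\gamma_{ij}v_i\|\le\eta\qquad(1\le i\le l,\ j=1,2).$$

*Proof.* Suppose that they exist. Absorb $y_0$ into $q$. After adding a small multiple of the identity to $Q$ and doubling $\eta$, we may assume that $Q\succ0$.

Scale $(Q^{-1}q,Q^{-1})$ by a positive number to obtain $(a,G)$ with $\|a\|+\|G\|=1$. Write $O^*(\eta)$ for a quantity of norm at most $M^{O(1)}\eta$. There are $\tilde t_{ij}>0$ with
$$\|a-\gamma_{ij}Gv_i-\tilde t_{ij}\tilde u_{ij}\|\le2\eta .$$
Since $\|\tilde u_{ij}\|\ge1/(2M)$, we have $\tilde t_{ij}\le M^{O(1)}$. Therefore
$$a-\gamma_{ij}Gv_i=\tilde t_{ij}u_i+O^*(\eta). \tag{13}$$

Eliminating $Gv_i$ between $j=1$ and $j=2$ shows that $a$ is within $O^*(\eta)$ of the line spanned by $u_i$. This holds for both $u_1$ and $u_2$, so $a=O^*(\eta)$.

Taking the inner product of (13) with $v_i$ now gives $\langle v_i,Gv_i\rangle\le O^*(\eta)$ for every $i$. Since $G\succeq0$ and the $v_i$ form a basis with the stated bounds, $G=O^*(\eta)$. For large $C$, this contradicts $\|a\|+\|G\|=1$. □

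We apply Lemma 5 with $Q=\tilde A^T\tilde A$ and $q=\tilde A^T\tilde b$. By Lemma 4, a positive hit on a child gives a nonzero $x\in U'$ with
$$q-Qx\in\partial g'(x)\subseteq\partial g'(0). \tag{14}$$
In each construction, Lemma 5 will show that at most $l-1$ indices $i$ have two positive hits. There are then at most $lJ$ positive hits. The other hits are the positive hits of $(\tilde A,-\tilde b)$. The total is at most $6J\le J^2/2$, which gives (H3).

Below, $J$ is a large constant and $d_0$ is then chosen sufficiently small. In the geometric estimates, $O(\cdot)$ does not depend on either. The initial interval is always $[2/3,4/3]$.

### 5.2 Well-conditioned instances in the plane

Take $A=I_2$, $b=(2,2)$ and $\delta=1$. Put
$$v(\theta)=(\cos\theta,\sin\theta),\qquad u(\theta)=b-v(\theta),\qquad\zeta(\theta)=\langle u(\theta),v(\theta)\rangle .$$
At $\theta=0$ we have $\zeta=1$, $\dot\zeta=2$, $\det(u,\dot u)=-1$ and $\det(u,v)=-2$.

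A node is a pair $(\theta,F)$, and the root is $(0,1)$. Define
$$s(x)=\frac{\langle v(\theta),x\rangle}{\zeta(\theta)},\qquad X(x)=\det(u(\theta),x),\qquad\rho=d|X|,\qquad g=Fs+\rho .$$
The child $(i,j)$ has
$$\theta'=\theta+id/J^2,\qquad F'=F+(1+j/J)d^2 .$$
We use two choices of $d'$, both satisfying $d'\le d/J^3$. All nodes then have $\theta=O(d_0)$ and $F=1+O(d_0)$.

*Conditions (H1) and (H2).* The root's cone is a thin cone around $(1,2)$, so (H1) holds. Let $\alpha=\theta'-\theta\le d/J$. The functions $s$ and $X$ are well-conditioned coordinates, and $s'(u(\theta))=1+(1-\cos\alpha)/\zeta(\theta')$. Hence
$$s'-s=O(\alpha^2|s|+\alpha|X|),\qquad X'=O(|X|+\alpha|s|).$$
The same estimates hold with parent and child exchanged. With $\Gamma=F'-F$, the expression in (12) equals $F'(s'-s)+d'|X'|$, which is $O(1/J)(\rho+d^2|s|)$. On $U'$ we have $|X'|\le5d's'$, and so $|X|=O(d/J)s$. Thus (H2) holds.

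*The leaves.* For a leaf $(\theta,F)$, Lemma 4 gives $Fv(\theta)/\zeta(\theta)\in\partial p(u(\theta))$. So $x^*=u(\theta)$, $p^*=F$, $\gamma^*=F/\zeta(\theta)$, and $\kappa=2\sqrt2/\zeta(\theta)\le3$.

By (4), every $\varepsilon$-solution lies within $\sqrt{5\varepsilon}$ of $x^*$. Siblings with different $i$ have solutions at least $d_{K-1}/(2J^2)$ apart. Hence (H4) holds whenever $\varepsilon\le d_K^2$.

It remains to check (H3). For a child, write $u'=u(\theta')$, $v'=v(\theta')$ and $\gamma'=F'/\zeta(\theta')$. Every nonzero point of $U'$ is a positive multiple of $u'+O(d')$. Every element of $\partial g'(0)$ equals $\gamma'v'+O(d')$.

*Root-finding methods.* Take $d'=d/J^3$. If the query with parameter $\mu$ hits a child, then
$$b-x=\pm\mu(\gamma'v'+O(d')),$$
where $x$ is parallel to some $\tilde u=u'+O(d')$. Apply $\det(\tilde u,\cdot)$ to both sides. Since $\det(u',b)=\det(u',v')$ is close to $-2$, the sign is positive and $\gamma'=1/\mu+O(d')$.

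Children with different $i$ have values $\gamma'$ at least $d/J^2$ apart. So only one index $i$ can be hit, and (H3) holds. The largest $K$ with $d_K^2\ge\varepsilon$ is $\Omega(\log(1/\varepsilon))$. Lemma 4 gives the second assertion of Theorem 3.

*Arbitrary queries.* Take $d'=d^{3C+1}$. Two children with the same $i$ have the same $u'$ and $v'$, and their values $\gamma'$ differ by at least $d^2/(2J)$. For two different indices $i$, the two vectors $u'$ and the two vectors $v'$ have determinants of size $\Omega(d/J^2)$.

By (14) and Lemma 5, with $l=2$, $y_0=0$ and $M=d^{-3}$, at most one index $i$ has two positive hits. Thus (H3) holds. The largest $K$ with $d_K^2\ge\varepsilon$ is now $\Omega(\log\log(1/\varepsilon))$, so
$$T=\Omega(\log\log(1/\varepsilon)). \tag{15}$$

### 5.3 Ill-conditioned instances in three dimensions

In this construction, the uncertainty in the multiplier shrinks only by a constant factor at each level.

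Write $x=(z,s)\in\Re^2\times\Re$. Set $e_0=d_0$, $F_0=1$ and
$$e_{k+1}=e_k/J^2,\qquad d_{k+1}=d_k\,e_{k+1}^{\,C+1},\qquad F_{k+1}=F_k+d_k^2 .$$
A node is a pair $(\theta,\gamma)$, and the root is $(0,1)$. With $e=e_k$, $d=d_k$ and $F=F_k$ at depth $k$, define
$$X=\langle\dot v(\theta),z\rangle,\qquad Y=s-\langle v(\theta),z\rangle,\qquad\rho=e|Y|+d|X|,\qquad g=Fs+\gamma Y+\rho .$$
The child $(i,j)$ has
$$\theta'=\theta+\alpha,\quad\alpha=id/J^2,\qquad\gamma'=\gamma+je/(4J).$$
The two coordinate systems are related by
$$Y'=Y\cos\alpha-X\sin\alpha+s(1-\cos\alpha),\qquad X'=X\cos\alpha-(s-Y)\sin\alpha . \tag{16}$$
The inverse relations are obtained by changing the sign of $\alpha$.

*Conditions (H1) and (H2).* The root's cone is a thin cone around $(1,0,1)$, so (H1) holds. With $\Gamma=d^2$, the expression in (12) equals $\gamma'Y'-\gamma Y+\rho'$. By (16) and $d\le e$, its absolute value is at most
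$$e|Y|/4+O(1/J)(\rho+d^2|s|).$$
This proves (12).

Next, rescale the coordinates of the parent by putting $\hat x=(X/d,\,Y/d^2,\,s)$. A point of $U'$ with $s=1$ has $|X'|\le5d'$ and $|Y'|\le5d'^2/e'$. By the inverse of (16), it satisfies
$$\hat x=u_i+O(e'^{\,C+1}),\qquad u_i:=\Big(\frac{\sin\alpha}{d},\ \frac{1-\cos\alpha}{d^2},\ 1\Big). \tag{17}$$
In particular, $\rho\le(e+2/J)d^2<d^2/3$ at this point. Thus (H2) holds.

*Condition (H3).* Represent a linear function $\langle y,x\rangle$ as $d^2\langle\hat y,\hat x\rangle$. The relation $y=q-Qx$ becomes $\hat y=\hat q-\hat Q\hat x$, with $\hat Q\succeq0$. By (16), the function $Y'$ is represented by
$$v_i:=\Big(-\frac{\sin\alpha}{d},\ \cos\alpha,\ \frac{1-\cos\alpha}{d^2}\Big),\qquad\langle u_i,v_i\rangle=0 .$$
The function $d'X'$ is represented by a vector of norm $O(d'/d)$. Hence every element of $\partial g'(0)$ has the form
$$\hat y=y_0+\tilde\gamma v_i+O(e'^{\,C+1}),\qquad|\tilde\gamma-\gamma'|\le e', \tag{18}$$
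where $y_0=(0,0,F'/d^2)$ is the same for all children. For two children with the same $i$, the numbers $\tilde\gamma$ differ by at least $e/(4J)-2e'\ge e'$.

With $\chi=i/J^2$, we have
$$u_i=(\chi,\chi^2/2,1)+O(d),\qquad v_i=(-\chi,1,\chi^2/2)+O(d).$$
Any three distinct indices therefore give small perturbations of Vandermonde matrices, up to scaling and permutation. Their norms and inverse norms are bounded in terms of $J$ alone.

By (14), (17), (18) and Lemma 5, with $l=3$ and $M=1/e'$, at most two indices $i$ have two positive hits. Thus (H3) holds.

*The leaves.* Take
$$R=d_K^{-2},\qquad A=\mathrm{Diag}(1,1,R),\qquad b=(0,0,R),\qquad\delta=1 .$$
Feasible points satisfy $\|z\|\le1$ and $|s-1|\le1/R$. All subgradients of all the functions $g_\omega$ lie within $O(d_0)$ of $(-1,0,2)$. So only terms $g_\omega(x)$ can attain the maximum defining $p$ at a feasible point, and $p^*=1+O(d_0)$.

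Slater's condition gives $y=\gamma^*A^T(b-Ax^*)$ for some $y\in\partial p(x^*)$. Since $y\ne0$, the constraint is active, and $\gamma^*=\|A^{-T}y\|=1+O(d_0)$. Hence $\kappa\le2R$.

For a leaf $(\theta,\gamma)$, the point $(v(\theta),1)$ is feasible and has value $F_K$. An $\varepsilon$-solution therefore satisfies
$$\|z\|\le1+\varepsilon,\qquad|s-1|\le2/R,\qquad F_Ks+\gamma\big(s-\langle v(\theta),z\rangle\big)\le F_K+2\varepsilon .$$
These inequalities give $\|z-v(\theta)\|^2=O(\varepsilon+1/R)$. So (H4) holds whenever $\varepsilon\le d_K^2$.

*Completion of the proof of Theorem 3.* With $J$ and $d_0$ fixed, we have $\log(1/d_K)=\Theta(K^2)$. Choose the largest $K\ge1$ with $d_K^2\ge\max\{\varepsilon,2/\bar\kappa\}$. Lemma 4 gives
$$T=\Omega\big(\sqrt{\log\min\{\bar\kappa,1/\varepsilon\}}\big).$$
If there is no such $K$, the square root is bounded by a constant and is absorbed by (15). Combining this bound with (15) proves the first assertion. □

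## 6 Conclusion

We have determined, up to an absolute constant, how many regularized least squares subproblems are needed to solve a least squares constrained problem. Root finding needs $\Theta(\log(1/\varepsilon))$ of them. One extra row lowers the count to (3), and no other change of the data does better. For the fused lasso, the same step leads to exact termination.

These results count subproblems. They do not bound the time spent on each one, and we have not tested the method numerically. The lower bounds apply when the regularizer is accessed only through subproblems, so they do not cover reformulations with additional variables, such as polyhedral approximations of the Euclidean ball [3]. We do not know whether the term $\sqrt{\log\kappa}$ can be removed from Theorem 2.
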